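# Adaptive Objectives Make Exploration Costly in Non-stationary Concave Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaCURL handles adversarial convex objectives in an episodic Markov decision process whose transitions change by an unknown amount. It observes the noise that drives the dynamics, so it never has to explore. We determine how much of its guarantee survives when the learner sees only its own trajectories. Our main result is a lower bound for objectives that react to the learner's past. A learner that keeps the $\tilde O(\sqrt T)$ rate under stationary transitions must pay $\tilde\Omega(\min\{S\sqrt T,T^{3/4}\})$ for $S$ changes, where MetaCURL pays $\sqrt{ST}$. This holds with two states, two actions, linear losses announced before each episode, and changes fixed before play. The rate is tight for $S\le\sqrt T$. The proof hides the changes behind a cascade of shorter and larger ones that cancel their statistical trace. The obstruction needs reacting objectives: against oblivious ones, we recover the whole MetaCURL rate from trajectories, in polynomial time.

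## 1 Introduction

In an episodic Markov decision process (MDP) with finite state space $\mathcal X$, finite action space $\mathcal A$ and horizon $N$, a policy $\pi$ and a kernel $p$ determine state-action distributions $\mu^{\pi,p}=(\mu_n^{\pi,p})_{n\in[N]}$. Concave Utility Reinforcement Learning (CURL) asks for a policy minimizing a convex function of $\mu^{\pi,p}$. Linear functions give ordinary RL.

Moreno, Brégère, Gaillard and Oudjane [1] let both the objective and the kernel change over $T$ episodes. Their algorithm, MetaCURL, has dynamic regret
$$\tilde O\big(\sqrt{T\Delta^{\pi^*}}+\mathcal C_T\big),\qquad \mathcal C_T:=\min\Big\{\sqrt{T\Delta^p_\infty},\;T^{2/3}(\Delta^p)^{1/3}\Big\}.\tag{1}$$
Here $\Delta^{\pi^*}$ is the path length of the comparator, and $\Delta^p_\infty$ and $\Delta^p$ measure the number and size of the kernel changes. None of these is known to the learner. However, the learner observes an external noise from which it can simulate every transition. The authors ask whether non-stationarity, adversarial losses and full exploration can be handled together efficiently. We show that whether (1) survives depends on whether the objectives can react to the learner.

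**High-level idea.** Parameter-free methods detect changes by occasionally retrying a seemingly inferior action many times in a row. A reacting adversary can stop these bursts by raising the price of that action. The learner can then spread out its trials and test for excess variance. Our construction defeats every such test: while the price is low, the observations are almost exactly fair coin flips, although the kernel keeps changing.

| Result | Objectives | Feedback | Prior knowledge | Cost of kernel changes |
|---|---|---|---|---|
| MetaCURL [1] | oblivious | noise | none | $\tilde O(\mathcal C_T)$ |
| Thm. 5.2(d) | adaptive | noise | none | $\tilde O(\mathcal C_T)$ |
| Thm. 5.2(c) | oblivious | trajectories | none | $\tilde O(\mathcal C_T)$ |
| Thm. 5.2(a) | adaptive | trajectories | $S$ | $\tilde O(\sqrt{ST})$ |
| **Cor. 5.3** | adaptive | trajectories | none | $\tilde\Theta(\min\{S\sqrt T,T^{3/4}\})$ |

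*Table 1: The term added to $\tilde O(\sqrt{T\Delta^{\pi^*}})$, where $\Delta^p_\infty\le S$. The last row concerns learners that keep the stationary rate, for $\mathrm{polylog}(T)\le S\le\sqrt T$.*

**Comparisons.** With stochastic losses, the optimal rate is attainable without knowing $S$, both in bandits [2] and in MDPs [3]. The closest lower bound is due to Marinov and Zimmert [4]. For switching bandits, they show that static regret $B$ forces switching regret of order $\min\{ST/B,T\}$. Their adversary changes the *hidden* losses once the learner has explored enough, and our quota on trials follows this idea. Qian and Wei [5] also use reacting hidden losses to separate adaptive from oblivious adversaries. For oblivious bandits, Zhang [6] recently adapted to unknown $S$ up to logarithms.

In our setting the hidden kernels are fixed in advance, as in [2, 3], and only the fully visible losses react. Moreover, the budget $B$ is required only when the kernel never changes. The constructions of [4, 5] do not apply under these restrictions. The answer is also different: the cost follows $ST/B$ up to $S\approx\sqrt B$ and then levels off.

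**Other related works.** Exploration in online CURL is treated in [7] for a fixed kernel. For linear losses, [8] bounds dynamic regret under a fixed unknown kernel, and [9] bounds static regret under corrupted kernels. Hu et al. [10] study linear bandits with adaptive action sets and an oblivious parameter path, and obtain the optimal rate when the drift budget is known. An additive $T^{3/4}$ also appears in the bandit-over-bandit upper bounds of [11].

**Contributions.**

- We prove that (1) is unattainable with exploration and adaptive objectives, and we find the polynomial cost of $S\le\sqrt T$ changes exactly.
- We introduce a multiscale construction in which visible prices conceal a fixed sequence of kernel changes.
- We attain (1) with full exploration against oblivious objectives, in polynomial time. This answers the question of [1] for the adversary considered there.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\|v\|_{\infty,1}=\max_n\|v_n\|_1$ and $\Lambda=\log_2T$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polynomial factors in $N$, $|\mathcal X|$, $|\mathcal A|$, the Lipschitz constant and $\log(T/\delta)$.

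## 2 General framework: non-stationary CURL with exploration

**Online CURL.** Kernels $p^1,\dots,p^T$ are fixed before play, and the initial state-action law $\mu_0$ is known. In episode $t$ the learner plays a policy $\pi^t$, observes one trajectory, and receives $F^t(\mu)=\sum_nf_n^t(\mu_n)$. Each $f_n^t$ is convex with values in $[0,1]$, and $F^t$ is $L_F$-Lipschitz for $\|\cdot\|_{\infty,1}$, with $L_F\ge1$. The dynamic regret against a comparator $(\pi^{t,*})_t$ is
$$R_{[T]}=\sum_{t=1}^T\big[F^t(\mu^{\pi^t,p^t})-F^t(\mu^{\pi^{t,*},p^t})\big].$$
As in [1], a guarantee must hold for all comparators on one event of high probability.

**Non-stationarity measures.** We set $\Delta^p_\infty=1+\#\{t:p^t\ne p^{t+1}\}$, and
$$\Delta^p=1+\sum_t\max_{n,x,a}\|p_n^t(\cdot|x,a)-p_n^{t+1}(\cdot|x,a)\|_1,\qquad \Delta^{\pi^*}=1+\sum_t\max_{n,x}\|\pi_n^{t,*}(\cdot|x)-\pi_n^{t+1,*}(\cdot|x)\|_1 .$$

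**Adversaries and feedback.** An *oblivious* adversary fixes all objectives before play. An *adaptive* adversary chooses $F^t$ from the earlier trajectories and its own coins. It may know the kernels, but it cannot alter them and does not see $\pi^t$. Under the *noise feedback* of [1], the learner obtains a sample from every $p_n^t(\cdot|x,a)$ in each episode.

**Outline.** Section 3 gives the intuition, Section 4 builds the adversary, and Section 5 states and analyzes the bounds. The appendices complete the proofs.

## 3 Main idea

**The instance.** Take $N=2$, states $\{-1,+1\}$, and two actions, *rest* and *probe*. The state at step 1 is $+1$. The state $Y$ at step 2 has mean $0$ after resting and mean $\theta_t$ after probing. The objective charges a price $c_t\in[0,1]$ for probing at step 1, and a unit loss for $Y=-1$. A policy that probes with probability $u$ therefore has loss
$$\tfrac12+u\,(c_t-\theta_t/2).\tag{2}$$
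The dynamics have the form used in [1]: the noise is a pair of signs, and the action selects one of them. Only the other sign is withheld from the learner.

The rest of this section is informal and ignores logarithms.

**One scale.** Suppose the learner has regret at most $B$ when $\theta\equiv0$. At price $\epsilon/4$ it can afford about $B/\epsilon$ probes. Cut time into $m\approx B\epsilon$ slots, and set $\theta=\pm\epsilon$ on a random fraction $\rho$ of them. This makes $S\approx m\rho$ changes. Missing the positive slots costs $T\rho\epsilon\approx ST/B$.

Inspecting one slot takes $\epsilon^{-2}$ probes. If the price jumps to $1$ before an inspection is complete, the learner can inspect only $B\epsilon^2$ slots. These are likely all unchanged when $\epsilon\ll1/S$. But the learner can also probe every slot lightly and test the variance of the slot sums, as in sparse mixture detection [12]. That test succeeds once $S^2\gg m$, so a single scale stops at $S\approx B^{1/3}$.

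**A cascade.** The variance test works because early outcomes in a slot predict later ones. To remove this predictability, we plant changes in subslots that are four times shorter, at twice the amplitude. If the past outcomes suggest a positive mean, the adversary is slightly more likely to overprice a positive subslot than a negative one. Conditionally on a low price, the predicted mean returns to zero.

The subslots create predictability of their own, but only half as much, so we repeat the correction on finer scales. Each scale adds only about $S$ changes. This extends the lower bound to $S\approx\sqrt B$.

## 4 The cascade adversary

### 4.1 Slots and prices

Fix $\delta\in(0,1/2)$, a large constant $C=C(\delta)$, and numbers $B,h$ with
$$B\ge\sqrt T,\qquad CB^2/T\le h\le \sqrt B/(C\Lambda).\tag{3}$$
Up to logarithms, $h$ will be the number of changes. Set
$$\kappa=\frac\delta7,\quad q=\frac{\kappa^3}{\Lambda},\quad \alpha=\frac q{64\Lambda},\quad \epsilon=\frac\alpha h,\quad \rho=\frac{h^2}{\alpha B},\quad m=\Big\lceil\frac{8B}{\alpha qh}\Big\rceil .$$
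Let $k\ge0$ be the least integer with $4^k\ge h\rho$. For $0\le i\le k$, put
$$\epsilon_i=2^i\epsilon,\qquad\rho_i=4^{-i}\rho,\qquad b_i=2^{-i}h .$$
Condition (3) implies $h\ge1$, $B\le T^{2/3}$ and $T\ge C^8$. For $C$ large, it follows that
$$\rho\le\tfrac1{30},\qquad4^k\le h,\qquad b_i\ge1,\qquad k+1\le\Lambda,\qquad m4^k\le T .$$
We will repeatedly use
$$\rho\epsilon=h/B,\qquad B\rho\epsilon^2=\alpha,\qquad\rho_i\epsilon_i^2=\rho\epsilon^2,\qquad\epsilon_ib_i=\alpha .\tag{4}$$

Let $T'\ge T/2$ be the largest multiple of $m4^k$ not exceeding $T$. After episode $T'$ we set $\theta_t=0$ and $c_t=1$. For each level $i$, divide $[T']$ into $m4^i$ equal consecutive *slots*. A slot of level $i$ can be *shut*, for the rest of its duration, in two ways.

- **Coin.** A coin tossed at its start may shut it. Slots that start together toss their coins from coarse to fine.
- **Quota.** It is shut from the next episode on, once it contains at least $b_i^2$ probes or their outcomes sum to at least $b_i$ in absolute value.

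An episode of $[T']$ is *open* if none of its $k+1$ slots is shut, and *closed* otherwise. Its price is $\epsilon/4$ if open and $1$ if closed.

In the stationary instance, with law $\mathbb P$, we take $\theta\equiv0$, and each coin shuts its slot independently with probability $q$.

### 4.2 Building the changing kernels

We now define a second law $\mathbb Q$. Before play, each slot of level $i$ independently receives the mark $+1$ with probability $\rho_i$, the mark $-1$ with probability $\rho_i$, and no mark otherwise. If the coarsest marked slot containing $t$ has level $i$ and mark $s$, we set $\theta_t=s\epsilon_i$. If there is no such slot, $\theta_t=0$.

For the current slot of level $i$, let $E_i^s$ be the event that it has mark $s$ and no ancestor is marked. The *history* consists of the learner's random seed and all coins, actions and outcomes so far. Let $Z$ be its likelihood ratio under $\mathbb Q$ relative to $\mathbb P$. Define
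$$W_i^s=Z\,\mathbb Q(E_i^s\mid\text{history}),\qquad D_i=\sum_{j\le i}\epsilon_j(W_j^+-W_j^-),\qquad D_{-1}=0 .$$
We call the $W_i^s$ *weights*. The posterior mean of $\theta_t$ is $D_k/Z$.

When a slot of level $i$ starts, put $U=Z-\sum_{j<i}(W_j^++W_j^-)$. This is the weight of the event that no ancestor is marked, so $U>0$. Let $\lambda$ be
$$-\frac{D_{i-1}}{2q\rho_i\epsilon_iU}\quad\text{clipped to }[-1,1].\tag{5}$$
Under $\mathbb Q$, the coin shuts the slot with probability $q\big(1-s(1-q)\lambda\big)$ on $E_i^s$, and with probability $q$ outside $E_i^+\cup E_i^-$.

This defines $\mathbb Q$ step by step. Bayes' rule gives the following updates.

1. Just before the coin of a level-$i$ slot, $W_i^\pm=\rho_iU$, because its mark has not yet influenced the history.
2. The coin multiplies $W_i^s$ by $1-s(1-q)\lambda$ if it shuts the slot, and by $1+sq\lambda$ otherwise. Coarser weights are unchanged. So is $Z$, since the two perturbations cancel.
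3. A probe with outcome $Y$ multiplies each $W_i^s$ by $1+s\epsilon_iY$, and adds $D_kY$ to $Z$.

The choice of action and the outcome of resting change nothing. In particular, the adversary can compute (5) without knowing the learner's algorithm.

## 5 Regret analysis

**Theorem 5.1 (Main result).** *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $T\ge2$, and let $B,h$ satisfy (3). Suppose that, in the MDP of Section 3 with $\theta\equiv0$, a learner has regret at most $B$ against always resting, with probability at least $1-\delta$, for every adaptive adversary.*

*Then there are a fixed kernel sequence, an adaptive adversary and a non-anticipating comparator with*
$$\Delta^p_\infty\le C\Lambda^6h,\qquad\Delta^p\le C\Lambda^4\Big(1+\sqrt{h^3/B}\Big),\qquad\Delta^{\pi^*}\le C\Lambda^7\big(h+h^4/B\big),$$
*such that, with probability at least $1-2\delta$,*
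$$R_{[T]}\ge\frac{Th}{64B}.$$
*Moreover, $R_{[T]}\ge-2Th/B$ always. The result holds even if each objective is announced before its episode.*

Guarantees in expectation are covered as well. The stationary regret is nonnegative, so a mean of at most $B/1000$ gives the hypothesis with $\delta=10^{-3}$. The two conclusions then give $\mathbb E R_{[T]}\ge Th/(100B)$.

The next theorem, proved in Appendices B and C, shows that the rate is right and that neither adaptivity nor exploration can be dropped from the lower bound.

**Theorem 5.2 (Upper bounds).** *In the framework of Section 2, let $\sqrt T\le B\le T$ and $1\le S\le T$. Each guarantee below is achieved by some learner, with probability at least $1-\delta$, for all comparators. The learners run in polynomial time given values and subgradients of the objectives.*

*(a) Against adaptive objectives, $R_{[T]}\le\tilde O\big(\sqrt{T\Delta^{\pi^*}}+B+\Delta^p_\infty T/B\big)$.*

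*(b) Against adaptive objectives, $R_{[T]}\le\tilde O\big(\sqrt{T\Delta^{\pi^*}}+B\big)$ if $\Delta^p_\infty=1$, and $R_{[T]}\le\tilde O\big(\sqrt{T(\Delta^{\pi^*}+S)}+B+T/\sqrt B\big)$ if $\Delta^p_\infty\le S$.*

*(c) Against oblivious objectives, (1) holds without knowledge of $\Delta^{\pi^*},\Delta^p_\infty$ or $\Delta^p$.*

*(d) With noise feedback, the guarantee in (c) holds against adaptive objectives.*

**Corollary 5.3.** *Let $A\ge1$ be polylogarithmic in $T$. Consider guarantees that hold with probability $0.9$ against every adaptive adversary.*

*(i) Suppose a learner guarantees $R_{[T]}\le A\sqrt{T\Delta^{\pi^*}}$ for stationary kernels, and $R_{[T]}\le A\sqrt{T\Delta^{\pi^*}}+\Psi$ when $\Delta^p_\infty\le S$. If $S$ exceeds a polylogarithmic threshold, then*
$$\Psi\ge\tilde\Omega\big(\min\{S\sqrt T,T^{3/4}\}\big).$$
*For $S\le\sqrt T$ and suitable $A$, this is attained up to logarithms.*

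*(ii) If $\Delta^p_\infty\le S$ is replaced by $\Delta^p\le V$, then $\Psi\ge\tilde\Omega(T^{3/4})$ for some $V=\tilde O(T^{1/8})$. By contrast, $T^{2/3}V^{1/3}=\tilde O(T^{17/24})$.*

*(iii) A guarantee $R_{[T]}\le T^a\sqrt{\Delta^{\pi^*}+\Delta^p_\infty}$ for all instances and all large $T$ requires $a\ge6/11$.*

*Proof.* Apply Theorem 5.1 with $\delta=0.1$. Its event has probability at least $0.8$, so it meets the event on which the guarantee holds.

For (i), take $B=A\sqrt T$. Whenever $C\Lambda^6h\le S$,
$$\Psi\ge\frac{h\sqrt T}{64A}-A\sqrt{CT\Lambda^7(h+h^4/B)} .$$
For a large constant $C'$, the second term is at most half the first on the range $C'A^4\Lambda^7\le h\le\sqrt B/(C'A^2\Lambda^4)$. Choose the largest admissible $h$. The upper bounds are Theorem 5.2(a) with $B=\sqrt T$, and (b) with both parameters equal to $\sqrt T$.

For (ii), take $h$ at the top of the same range.

For (iii), we may assume $1/2\le a<6/11$. Taking $B=2T^a$ and $h=B^{1/3}$ gives $TB^{-2/3}\le\tilde O(B^{7/6})$, a contradiction. ∎

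Because prices may be announced, the lower bound also applies to piecewise-stationary linear bandits with adaptive action sets. Use the actions $0$ and $(1/2,-c_t)$, with parameter $(\theta_t,1)$.

### 5.1 Cancellation analysis

Let $u_t$ be the learner's probability of probing. Under $\mathbb P$, its regret against resting is $\sum_tu_tc_t$. Modify the learner so that it rests forever as soon as its next policy would bring this sum above $B$. Let $G$ be the event that this never happens. Then $\mathbb P(G)\ge1-\delta$, and the two learners agree on $G$.

We analyze the modified learner. It always satisfies
$$\sum_tu_t\le4B/\epsilon,\qquad\sum_{t\text{ closed}}u_t\le B.\tag{6}$$
The same bounds hold for the expected numbers of probes.

Let $\zeta$ be the first episode at whose end $|Z-1|>\kappa$, with $\zeta=\infty$ if there is none. Weights *in episode $t$* are taken after its coins and before its outcome.

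**Lemma 5.4.** *In each episode $t\le\min\{\zeta,T'\}$, the following hold.*

*(i) If the level-$i$ slot is not shut, or $t$ is its first shut episode, then $W_i^\pm\le4\rho_i$.*

*(ii) If none of the slots of levels $0,\dots,i$ is shut, then $|D_i|\le q\rho_i\epsilon_i/2$.*

*Proof.* In case (i), the earlier probes in the level-$i$ slot number at most $2b_i^2$, and their outcomes sum to at most $2b_i$ in absolute value. For $j\le i$ we have $\epsilon_jb_i\le\alpha$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, summing over these probes gives
$$\Big|\sum\log(1\pm\epsilon_jY)\Big|\le2\epsilon_jb_i+2\epsilon_j^2b_i^2,\qquad\text{hence}\qquad\Big|\prod(1\pm\epsilon_jY)-1\Big|\le4\epsilon_jb_i.\tag{7}$$
The update rules now give $W_i^\pm\le\rho_i(1+\kappa)\cdot2\cdot(1+4\alpha)\le4\rho_i$.

We prove (ii) by induction on $i$. Let $t_0$ be the first episode of the current level-$i$ slot. Its ancestors were not shut at $t_0$, so (i) gives
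$$U\ge1-\kappa-8\sum_j\rho_j\ge\tfrac12 .$$
For $i\ge1$, the induction hypothesis at $t_0$ gives $|D_{i-1}|\le q\rho_{i-1}\epsilon_{i-1}/2=q\rho_i\epsilon_i$. For $i=0$, we have $D_{-1}=0$. Thus (5) is not clipped. As the coin did not shut the slot, in episode $t_0$ we have
$$D_i=D_{i-1}+2q\rho_i\epsilon_iU\lambda=0 .$$
By (i) and (7), each $W_j^\pm$ with $j\le i$ moves by at most $16\rho_j\epsilon_jb_i$ between $t_0$ and $t$. Using (4),
$$|D_i|\le32\sum_{j\le i}\rho_j\epsilon_j^2b_i\le32\Lambda\alpha\rho_i\epsilon_i=q\rho_i\epsilon_i/2 .\qquad∎$$

### 5.2 Likelihood ratio analysis

Lemma 5.4 shows that cheap probes carry almost no information. It remains to control the probes made at price $1$.

**Proposition 5.5.** *We have $\mathbb P(\zeta<\infty)\le3\kappa$.*

*Proof.* Under $\mathbb P$, $Z$ is a martingale, so
$$\mathbb E_{\mathbb P}(Z_{\zeta\wedge T'}-1)^2=\mathbb E_{\mathbb P}\sum_{\text{probes }t\le\zeta\wedge T'}D_k^2 .$$
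By Chebyshev's inequality, it suffices to bound this by $3\kappa^3$.

*Open probes.* By Lemma 5.4(ii), (4) and (6), they contribute at most
$$\frac{4B}\epsilon\cdot\frac{q^2\rho^2\epsilon^2}{4\cdot4^k}=q^2\,\frac{h\rho}{4^k}\le\kappa^3 .$$

*Closed probes.* We use $D_k^2\le2\Lambda\sum_{i,s}(\epsilon_iW_i^s)^2$. Fix $i$ and $s$. A probe made while the level-$i$ slot is not shut has $(\epsilon_iW_i^s)^2\le16\rho_i^2\epsilon_i^2\le32\rho\epsilon^2$.

Now take a level-$i$ slot $\sigma$ whose first shut episode is at most $\zeta$, and condition on the history through the coins of that episode. Let $w\in(0,4\rho_i]$ be its weight $W_i^s$ then. Let $w'$ be its weight at the end of $\sigma$ or of episode $\zeta$, whichever comes first. Since weights are at most $Z$, we have $w'\le(1+\kappa)(1+\alpha)\le2$. Let $n_\sigma$ count the probes in between, all of which are closed.

The weight is a $\mathbb P$-martingale, and $(\sqrt y-1)^2\le y-1-\log y$ for $y>0$. Summing over these probes,
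$$\begin{aligned}\mathbb E\sum(\epsilon_iW_i^s)^2&=\mathbb E(w'-w)^2\le8w\,\mathbb E\big(\sqrt{w'/w}-1\big)^2\le8w\,\mathbb E\log(w/w')\\&=-4w\log(1-\epsilon_i^2)\,\mathbb En_\sigma\le32\rho\epsilon^2\,\mathbb En_\sigma .\end{aligned}$$
Each pair $(i,s)$ therefore contributes at most $32\rho\epsilon^2$ times the expected number of closed probes. By (6), all closed probes together contribute at most
$$(2\Lambda)^2\cdot32\rho\epsilon^2B=128\Lambda^2\alpha=2\kappa^3 .\qquad∎$$

The learner thus behaves under $\mathbb Q$ nearly as it does under $\mathbb P$. Appendix A shows that it consequently misses a gain of order $Th/B$.

## 6 Conclusion, discussion, and future work

Observing the noise is unnecessary for the MetaCURL rate when the objectives are oblivious. When they are adaptive, removing it raises the cost of $S\le\sqrt T$ changes from $\sqrt{ST}$ to $\min\{S\sqrt T,T^{3/4}\}$, for learners that keep the stationary rate.

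Our bounds match for each $S$ separately, and the two branches are attained by different learners. We do not characterize the regret profiles attainable for all $S$ at once. We have not optimized the logarithms or the dependence on the size of the MDP. Our algorithms also use projections onto an occupancy polytope, and it remains open whether closed-form policy updates suffice.

## A Proof of Thm. 5.1: Main result

Call an episode *favorable* if its level-0 slot has mark $+1$. The comparator probes in favorable open episodes and rests otherwise. By (2), it gains $\epsilon/4$ over resting in each episode where it probes. We intersect four events under $\mathbb Q$.

**The learner stays within its budget.** On $\{\zeta=\infty\}$, the final likelihood ratio is at least $1-\kappa$. Proposition 5.5 gives
$$\mathbb Q(G\cap\{\zeta=\infty\})\ge(1-\kappa)(1-\delta-3\kappa)\ge1-\delta-4\kappa .$$

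**The marks are typical.** For each level and sign, the number of slots with that mark is binomial with mean $m\rho$. Call the marks *typical* if all these numbers lie in $[m\rho/2,2m\rho]$. By Chebyshev's inequality, this fails with probability at most $8\Lambda/(m\rho)\le\kappa$.

**Few favorable episodes are closed.** Under $\mathbb P$, consider a level-$i$ slot with $n$ probes in total. Markov's inequality and Doob's maximal inequality show that it reaches its quota with probability at most $2\mathbb En/b_i^2$. The slot has length $T'/(m4^i)$. Summing over slots and using (6),
$$\mathbb E_{\mathbb P}\#\{\text{closed episodes}\}\le\Lambda T'\Big(q+\frac{8B}{\epsilon h^2m}\Big)\le2\kappa^3T' .$$
Let $X$ count the favorable closed episodes $t\le\zeta$. By the definition of the weights,
$$\mathbb E_{\mathbb Q}X=\sum_t\mathbb E_{\mathbb P}\big[\mathbf 1\{t\text{ closed},\,t\le\zeta\}\,W_0^+\big]\le4\rho\cdot2\kappa^3T' .$$
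To justify the inequality, use Lemma 5.4(i) when the level-0 slot is not shut. If it has been shut since episode $t_1$, replace $\mathbf 1\{t\le\zeta\}$ by $\mathbf 1\{t_1\le\zeta\}$. The martingale property and Lemma 5.4(i) at $t_1$ then bound the conditional mean of $W_0^+$ by $4\rho$.

Consequently, $\mathbb Q(X>\rho T'/4)\le32\kappa^3\le\kappa$.

**The learner gains little by chance.** At price $1$, probing is worse than resting. Up to $\zeta$, the learner's gain over resting is therefore at most
$$\Gamma=\tfrac12\sum_{t\le\zeta,\ t\text{ open}}u_t\max\{\theta_t,0\}.$$
By Lemma 5.4(i) and (6),
$$\mathbb E_{\mathbb Q}\Gamma=\tfrac12\,\mathbb E_{\mathbb P}\sum_{t\le\zeta,\ t\text{ open}}u_t\sum_i\epsilon_iW_i^+\le\tfrac12\cdot\frac{4B}\epsilon\cdot8\rho\epsilon\le B .$$
Thus $\mathbb Q(\Gamma>B/\kappa)\le\kappa$.

**Joining the four events.** They hold together with probability at least $1-\delta-7\kappa=1-2\delta$. On their intersection there are at least $\rho T'/2$ favorable episodes, of which at least $\rho T'/4$ are open. Hence
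$$R_{[T]}\ge\frac{\rho\epsilon T'}{16}-\frac B\kappa\ge\frac{Th}{32B}-\frac B\kappa\ge\frac{Th}{64B},$$
by (3) with $C\ge64/\kappa$. Since $G$ holds, this is also the regret of the original learner. By averaging, some typical realization of the marks gives this bound with conditional probability at least $1-2\delta$. Fix that realization. The kernels are now deterministic.

**Non-stationarity of the instance.** We have $m\rho\le16h/(\alpha^2q)$ and $4^k\le1+4h^3/(\alpha B)$. A marked slot of level $i$ contributes at most two changes and variation $2\epsilon_i$. Therefore
$$\Delta^p_\infty\le1+8\Lambda m\rho,\qquad\Delta^p\le1+16m\rho\epsilon2^k .$$
The open episodes of a level-$k$ slot form an interval. The comparator thus switches at most $2\cdot4^k$ times per favorable level-0 slot, which gives $\Delta^{\pi^*}\le1+8m\rho4^k$. Substituting the parameters yields the three stated bounds.

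Finally, the comparator is never worse than resting, and
$$\sum_t\max\{\theta_t,0\}\le\sum_i2m\rho\,\frac{T'}{m4^i}\,\epsilon_i\le4\rho\epsilon T .$$
So $R_{[T]}\ge-2Th/B$ always. ∎

## B Auxiliary lemmas

The four learners of Theorem 5.2 share a kernel estimator and a planner. The notation below is independent of Sections 4 and 5. We use a constant number of events that each fail with probability at most $\delta$, and rescale $\delta$ at the end.

Write $z=(n,x,a)$ for $0\le n<N$, and let $d=N|\mathcal X||\mathcal A|$. Put $p(z)=p_{n+1}(\cdot|x,a)$, $\mu(z)=\mu_n(x,a)$ and $\langle\mu,e\rangle=\sum_z\mu(z)e(z)$. Let $\mathcal M^p$ be the polytope of all $\mu^{\pi,p}$. Playing a point of $\mathcal M^p$ means playing the policy $\pi_n(a|x)\propto\mu_n(x,a)$.

The distance $\mathsf d$ is either $\ell_1$ or the Hellinger distance $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. In both cases $\mathsf d\le2$ and $\|p-p'\|_1\le2\mathsf d(p,p')$.

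**Lemma B.1.** *Suppose $\mathsf d(p(z),\hat p(z))\le e(z)\le2$ for all $z$. Let $\mu=\mu^{\pi,p}$ and $\hat\mu=\mu^{\pi,\hat p}$. Then*
$$\|\mu-\hat\mu\|_{\infty,1}\le2\min\{\langle\mu,e\rangle,\langle\hat\mu,e\rangle\},\qquad\langle\hat\mu,e\rangle\le(1+4N)\langle\mu,e\rangle .$$
*If $\mathsf d=H$, then also $\langle\hat\mu,e^2\rangle\le(2+8N^2)\langle\mu,e^2\rangle$.*

*Proof.* Lemma C.5 of [1] gives $\|\mu-\hat\mu\|_{\infty,1}\le\sum_z\mu(z)\|p(z)-\hat p(z)\|_1$. Together with its symmetric version, this proves the first inequality. The second follows because $e\le2$.

For $H$, the triangle and data-processing inequalities give
$$H(\mu_{n+1},\hat\mu_{n+1})\le H(\mu_n,\hat\mu_n)+\Big(\sum_{x,a}\mu_n(x,a)e(n,x,a)^2\Big)^{1/2}.$$
Hence $H^2(\mu_n,\hat\mu_n)\le N\langle\mu,e^2\rangle$. Multiply $\hat\mu\le2\mu+2(\sqrt\mu-\sqrt{\hat\mu})^2$ by $e^2$ and sum over $z$. ∎

### B.1 The kernel estimator

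**Calm intervals.** For the analysis, partition $[T]$ into $M$ deterministic *calm* intervals. If $\mathsf d=H$, use the $M=\Delta^p_\infty$ intervals on which the kernel is constant.

If $\mathsf d=\ell_1$, greedily take maximal intervals $I$ whose internal variation is at most $|I|^{-1/2}$. Every interval but the last, extended by one episode, has variation above $(2|I|)^{-1/2}$. This gives $M\le\Delta^p_\infty$ and, by Hölder's inequality, $M-1\le T^{1/3}(\sqrt2\Delta^p)^{2/3}$. Thus $\sqrt{TM}=O(\mathcal C_T)$.

**Updates.** Start from any $\hat p$. Let $r=c\sqrt{|\mathcal X|\log(dT/\delta)}$ for a large absolute constant $c$. After each episode, examine each $z$. Suppose that, for some $n$, its last $n$ samples were all obtained since its last update and have empirical law $\bar p$ with $\mathsf d(\bar p,\hat p(z))>3r/\sqrt n$. Then set $\hat p(z)=\bar p$.

**Phases.** A phase has a nominal length $L$, initially $1$. It ends after $L$ episodes or at an update. The next nominal length is $1$ after an update, and $2L$ otherwise. The nominal lengths are each at most $T$ and sum to at most $2T$.

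A *piece* is a nonempty intersection of a phase with a calm interval $I$. Given the model $\hat p$ of the phase, define
$$e(z)=\max_{t\in I}\mathsf d(p^t(z),\hat p(z)),\qquad\hat\mu_t=\mu^{\pi^t,\hat p}.$$

**Lemma B.2.** *There is a known $A=\tilde O(1)$, with $A\ge1$, such that the following holds for any learner with probability at least $1-2\delta$. There are at most $dM(2+\log_4T)$ updates, and hence $\tilde O(M)$ phases and pieces. For every subinterval $J$ of a piece,*
$$\sum_{t\in J}\langle\hat\mu_t,e\rangle\le A\sqrt{|J|},\tag{8}$$
*and, if $\mathsf d=H$,*
$$\sum_{t\in J}\langle\hat\mu_t,e^2\rangle\le A.\tag{9}$$

*Proof.* With probability $1-\delta$, any $n$ consecutive samples of any $z$ within a calm interval $I$ satisfy $\mathsf d(\bar p,p^t(z))\le r/\sqrt n$ for all $t\in I$. To see this, take a union bound over $z$, $n$ and the starting episode.

- For $H$, the samples are an initial segment of an i.i.d. sequence. Use $H^2\le\mathrm{KL}$ and $\Pr(\mathrm{KL}(\bar p\|p)>y)\le(n+1)^{|\mathcal X|}e^{-ny}$ [13, Thm. 11.2.1].
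- For $\ell_1$, apply Azuma's inequality to each sign vector. The drift adds at most $|I|^{-1/2}\le n^{-1/2}$.

After the first update of $z$ in $I$, later updates in $I$ use only samples from $I$. If two consecutive such updates use $n$ and $n'$ samples, then $3r/\sqrt{n'}<r/\sqrt n+r/\sqrt{n'}$. So $n'>4n$, which bounds the number of updates.

Suppose $z$ is visited $n\ge2$ times in $J$. No update followed the $(n-1)$-th visit, so $e(z)\le4r/\sqrt{n-1}$. Thus $ne(z)^2\le16r^2+4$ for every value of $n$.

Next, $\exp\sum_t\big(\mu^{\pi^t,p^t}(z)/2-\mathbf 1\{z\text{ visited at }t\}\big)$ is a supermartingale. With probability $1-\delta$, it gives
$$\sum_{t\in J}\mu^{\pi^t,p^t}(z)\le2n+2\log(dT^2/\delta)$$
for all $z$ and $J$. Hence $\sum_{t\in J}\langle\mu^{\pi^t,p^t},e^2\rangle=\tilde O(1)$. Lemma B.1 gives (9), and together with Cauchy–Schwarz it gives (8). ∎

### B.2 The planner

We use the following result [14, Thm. 5]. There is a deterministic online convex optimization algorithm whose regret, on every interval $J$ and against every sequence of Euclidean path length $P$ on $J$, is $O(\sqrt{|J|(\log T+P)})$. The constant is polynomial in the diameter of the domain and in the range and Lipschitz constant of the losses. The algorithm uses values, subgradients and Euclidean projections.

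Consider the $K=\tilde O(1)$ indices $j=(z,\beta)$ with
$$\beta\in\{\beta_02^{-i}:0\le i\le\lceil\Lambda\rceil\},\qquad\beta_0=4L_Fd,$$
and put $G_t^j(\mu)=F^t(\mu)-\beta\mu(z)$. In each phase, start the following instances of the algorithm:

- for each $j$, one on $\mathcal M^{\hat p}$, with output $\tilde\mu_t^j$;
- for each $j$, one on $[0,1]$, with output $a_t^j$;
- one on the simplex over indices, with output $v_t$.

As in sleeping-expert aggregation [15], define
$$\mu_t^0=\frac{\sum_jv_t^ja_t^j\tilde\mu_t^j}{\sum_jv_t^ja_t^j},\qquad\mu_t^j=a_t^j\tilde\mu_t^j+(1-a_t^j)\mu_t^0,\qquad w_t^j=\beta\mu_t^j(z).$$
If the denominator vanishes, let $\mu_t^0$ be the point of $\mathcal M^{\hat p}$ given by the uniform policy. In either case, $\mu_t^0=\sum_jv_t^j\mu_t^j$. The three kinds of instances receive, respectively, the losses
$$G_t^j,\qquad a\mapsto G_t^j\big(a\tilde\mu_t^j+(1-a)\mu_t^0\big),\qquad v\mapsto F^t\Big(\sum_jv^j\mu_t^j\Big).$$

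Comparing $a_t^j$ with $0$ gives, on every interval $J$ of a phase,
$$\sum_{t\in J}\big[F^t(\mu_t^j)-F^t(\mu_t^0)\big]\le\tilde O(\sqrt{|J|})+\sum_{t\in J}w_t^j.\tag{10}$$

For a given phase and calm interval, let $\beta(z)$ be the least grid value that is at least $\beta_0e(z)/2$. Then $\beta(z)\le\beta_0\max\{e(z),1/T\}$. Call the index $(z,\beta(z))$ *matched* if $e(z)\ge1/T$. A matched index satisfies $e(z)\ge\beta/\beta_0$.

**Lemma B.3.** *Let $\nu_t=\mu^{\pi^{t,*},\hat p}$. On the event of Lemma B.2, every comparator satisfies*
$$R_{[T]}\le\tilde O\Big(\sqrt{T(\Delta^{\pi^*}+M)}\Big)+R^{\rm cost}+\min\{R^{\rm miss},R^{\rm model}\},$$
*where*
$$R^{\rm cost}=\sum_t\big[F^t(\hat\mu_t)-F^t(\mu_t^0)\big],\qquad R^{\rm miss}=\sum_t\sum_{j\text{ matched}}w_t^j,\qquad R^{\rm model}=2L_F\sum_t\langle\nu_t,e\rangle .$$

*Proof.* By Lemma B.1 and (8), the regret on a piece $J$ is at most
$$\tilde O(\sqrt{|J|})+\sum_{t\in J}\big[F^t(\hat\mu_t)-F^t(\nu_t)+2L_F\langle\nu_t,e\rangle\big].$$
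Let $P_J$ be the comparator's policy variation inside $J$. Changing every action distribution by at most $y$ in $\ell_1$ changes each $\mu_n$ by at most $Ny$ [1, Lemma C.6]. So $(\nu_t)$ has path length at most $N^2P_J$ on $J$.

Compare $v_t$ with the vertex $j$, then $a_t^j$ with $1$, and then $\tilde\mu_t^j$ with $\nu_t$. For every $j=(z,\beta)$, this gives
$$\sum_{t\in J}\big[F^t(\mu_t^0)-F^t(\nu_t)+\beta\nu_t(z)\big]\le\tilde O\big(\sqrt{|J|(1+P_J)}\big)+\sum_{t\in J}w_t^j .$$
An index with $\beta\le\beta_0/T$ has $\sum_{t\in J}w_t^j\le\beta_0$. Taking the smallest $\beta$ therefore gives the bound with $R^{\rm model}$.

For the bound with $R^{\rm miss}$, take $j=(z,\beta(z))$, where $z$ maximizes $\beta(z)\sum_{t\in J}\nu_t(z)$. This maximum is at least $2L_F\sum_{t\in J}\langle\nu_t,e\rangle$. The index is either matched or has $\beta\le\beta_0/T$.

In both cases, sum over the $\tilde O(M)$ pieces using Cauchy–Schwarz. ∎

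### B.3 Random audits

An *audit* is a pair consisting of a label and a dyadic subinterval $D$ of the nominal phase. Audits are selected independently when the phase starts. Exploring on random intervals of all scales is an idea of [2, 3].

**Lemma B.4.** *Suppose that, in each phase, a family of audits is determined before the selection. With probability at least $1-\delta$, the following holds in every phase. If no member of the family that lies within the actual phase is selected, then the selection probabilities of those members sum to at most $\log(T/\delta)$.*

*Proof.* Let $t^*$ be the first episode such that the members ending by $t^*$ have total selection probability above $\log(T/\delta)$. If there is none, the claim is immediate. Otherwise, one of these members is selected with probability at least $1-\delta/T$. The premise then forces the phase to end before $t^*$. Take a union bound over at most $T$ phases. ∎

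## C Proof of Thm. 5.2: Upper bounds

Put $K'=K(1+\Lambda)$. This bounds the number of audits covering one episode, so each point played below is a convex combination of points of $\mathcal M^{\hat p}$.

**Part (a).** Use $\mathsf d=H$ and $\eta=B/T$. In the manner of inverse-gap exploration [16], play
$$\hat\mu_t=\mu_t^0+\frac1K\sum_j\min\{1,\eta/\beta\}\,(\mu_t^j-\mu_t^0).\tag{11}$$
By convexity and (10), each piece $J$ contributes at most $\tilde O(\sqrt{|J|})+\eta|J|$ to $R^{\rm cost}$.

Consider a matched index $j$ on $J$. If $\beta\le\eta$, then $\sum_{t\in J}w_t^j\le\eta|J|$. Otherwise,
$$\hat\mu_t(z)e(z)^2\ge\frac{\eta\,w_t^j}{K\beta_0^2},$$
so (9) gives $\sum_{t\in J}w_t^j=\tilde O(1/\eta)$. Hence $R^{\rm miss}=\tilde O(B+MT/B)$. Lemma B.3 and $\sqrt{TM}\le B+MT/B$ finish the proof.

**Part (b).** Again use $\mathsf d=H$. Let $\bar\mu^z$ maximize $\mu(z)$ over $\mathcal M^{\hat p}$. Select each audit $(z,D)$ with $|D|\le B$ with probability $B/T$. Play the average of the point in (11) and
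$$\mu_t^0+\frac1{K'}\sum_{\text{selected }(z,D):\ t\in D}(\bar\mu^z-\mu_t^0).$$
If the number of updates ever exceeds $d(2+\log_4T)$, switch to a fresh copy of learner (a) with parameter $\sqrt{ST}$. That copy has regret $\tilde O(\sqrt{T(\Delta^{\pi^*}+S)})$ when $\Delta^p_\infty\le S$. It remains to treat the $\tilde O(1)$ phases before the switch.

By Chernoff's bound, with probability $1-\delta$ each phase selects $\tilde O(B/\ell)$ audits of each length $\ell\le B$. An audit costs at most $N\ell$. Together with the calculation in (a), this gives $R^{\rm cost}\le\tilde O(B+\sqrt{TM})$.

If the kernel is stationary, Lemma B.2 excludes the switch. The bound on $R^{\rm miss}$ from (a) loses only a factor of two. Since $T/B\le B$, the first guarantee follows.

For the second guarantee, put $y=e(z)\bar\mu^z(z)$, which depends on the phase, the calm interval and $z$. Summing over pieces $J$,
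$$R^{\rm model}\le2L_F\sum_{J,z}|J|\,y .$$
Call $(z,D)$ *revealing* if $D$ lies in a calm interval and $y\sqrt{|D|}>2AK'$. This depends only on $\hat p$ and the fixed kernels. A selected revealing audit within the actual phase would contradict (8). By Lemma B.4, the actual phases therefore contain $\tilde O(T/B)$ revealing audits in total.

Fix $J$ and $z$ with $y>0$. Let $\ell\ge1$ be the least power of two with $y\sqrt\ell>2AK'$, so that $y^2=\tilde O(1/\ell)$. If $\ell>B$, then $|J|y^2=\tilde O(|J|/B)$. Otherwise, $J$ contains at least $|J|/\ell-2$ revealing audits of length $\ell$ with label $z$. Summing over $J$ and $z$,
$$\sum_{J,z}|J|\,y^2=\tilde O(M+T/B).$$
Cauchy–Schwarz gives $R^{\rm model}=\tilde O(\sqrt{TM}+T/\sqrt B)$, and Lemma B.3 concludes.

**Part (c).** Use $\mathsf d=\ell_1$, and set $A'=\beta_0AK'$. In a phase of nominal length $L$, select each audit $(j,D)$ with probability $\sqrt{|D|/L}$. A selected audit becomes *active* at the start of $D$. It stops at the end of $D$ or of the phase, or after the first episode in which its accumulated $w_t^j$ exceeds $A'\sqrt{|D|}$. Play
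$$\hat\mu_t=\mu_t^0+\frac1{K'}\sum_{\text{active }(j,D)}(\mu_t^j-\mu_t^0).$$

By convexity and (10), each audit costs at most $\tilde O(\sqrt{|D|})$. By Chernoff's bound, with probability $1-\delta$ each phase selects $\tilde O(\sqrt{L/\ell})$ audits of each length $\ell$. Hence
$$R^{\rm cost}\le\tilde O\Big(\sum_{\text{phases}}\sqrt L\Big)=\tilde O(\sqrt{TM}).$$

The planner's outputs depend only on $\hat p$ and the objectives. Because the objectives are oblivious, these outputs are determined at the start of the phase, up to its nominal end. This is the only place where obliviousness is used.

Call $(j,D)$ *revealing* if $D$ lies in a calm interval for which $j$ is matched, and $\sum_{t\in D}w_t^j>A'\sqrt{|D|}$. If a revealing audit were selected and lay within the actual phase, then
$$\sum_{t\in D}\hat\mu_t(z)e(z)>\frac{A'\sqrt{|D|}}{K'\beta_0}=A\sqrt{|D|},$$
contradicting (8). By Lemma B.4, the revealing audits within a phase therefore satisfy $\sum\sqrt{|D|}\le\sqrt L\log(T/\delta)$.

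Fix a piece $J$ and a matched index $j$. Split $J$ into maximal dyadic intervals, of which there are at most two of each length. Then repeatedly halve every revealing interval. This terminates, because $w_t^j\le\beta_0\le A'$ prevents singletons from being revealing. Each final interval is not revealing, and is either an initial interval or half of a revealing one. Thus
$$\sum_{t\in J}w_t^j\le A'\Big(7\sqrt{|J|}+\sqrt2\sum_{D\subseteq J:\ (j,D)\text{ revealing}}\sqrt{|D|}\Big).$$
Summing gives $R^{\rm miss}=\tilde O(\sqrt{TM})$. Since $\sqrt{TM}=O(\mathcal C_T)$, Lemma B.3 yields (1).

**Part (d).** Use $\mathsf d=\ell_1$, give the estimator one sample of every $z$ in each episode, and play $\mu_t^0$. The proof of Lemma B.2, with $n=|J|$, gives $e(z)=\tilde O(|J|^{-1/2})$ on each piece $J$. Hence $R^{\rm cost}=0$ and $R^{\rm model}=\tilde O(\sqrt{TM})$. Lemma B.3 again yields (1). ∎
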